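# Projection-free Online Learning over Polymatroids with Optimal Static and Near-optimal Adaptive Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free online methods are cheap, but their regret grows as $T^{3/4}$. Recent lower bounds show that this is unavoidable for a general domain accessed only through linear optimization. We show that the trade-off disappears on one of the main families of domains that motivated these methods. For every polymatroid of rank $r$ on $n$ elements, and convex losses with gradients in $[-G,G]^n$, we obtain the minimax regret $O(Gr\sqrt{T\log n})$ with $\tilde O(n)$ amortized evaluations of the submodular function per round. Up to logarithmic factors, this is the cost of one linear optimization by the greedy algorithm. A second method handles Euclidean Lipschitz losses on any matroid base polytope of diameter $D$. It attains regret $9GD\sqrt T$ with $\tilde O(n)$ amortized rank queries per round. Both results hold with high probability against adaptive adversaries. In changing environments they give $\tilde O(\sqrt\tau)$ regret on every interval of length $\tau$, and $\tilde O(\sqrt T+T^{2/3}P_T^{1/3})$ dynamic regret.

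## 1 Introduction

Projection is often the most expensive step in online learning over a combinatorial domain. Polymatroids, which include all matroid polytopes, are a standard example. The greedy algorithm optimizes a linear function over a polymatroid with $n$ evaluations of its submodular function (Edmonds, 1970). Projection, and even membership testing, is a submodular minimization problem. This gap is one of the original reasons for studying projection-free online learning (Hazan and Kale, 2012).

The setting is online convex optimization. In round $t$ the learner picks $x_t\in\mathcal K$ and then sees a convex loss $f_t$. The basic performance measure is

$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^T f_t(u).$$

Two stronger measures are used when the environment changes. The strongly adaptive regret $\text{SA-Regret}_T(\tau)$ is the largest regret on an interval of length $\tau$ (Daniely et al., 2015). The dynamic regret (Zinkevich, 2003) is

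$$\text{D-Regret}_T(u_1,\dots,u_T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),$$

and it is bounded in terms of the path-length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$.

Wang et al. (2023) obtain $\tilde O(\tau^{3/4})$ adaptive regret and $O(T^{3/4}(1+P_T)^{1/4})$ dynamic regret with $O(\log T)$ linear optimizations per round. The exponent $3/4$ is now known to be optimal among dimension-free bounds for black-box methods (Sinha, 2026; Aggarwal, 2026; Weibel et al., 2026). This leaves open a more concrete question. *On the domains that motivated the field, can one have the regret of projection at the cost of linear optimization?*

We answer yes for polymatroids and matroid base polytopes, up to logarithmic factors in the cost. Our methods query the set function that defines the domain, as the greedy algorithm does. The black-box lower bounds therefore do not apply to them.

**Contributions.**

- For every polymatroid, we obtain $O(Gr\sqrt{T\log n})$ regret with $\tilde O(n)$ evaluations per round (Theorem 1). For matroid polytopes, independence queries suffice. The main idea is a dyadic step-size schedule whose regret bound has a negative term at every time scale. These terms pay for the error of sampling.
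- For every matroid base polytope, we obtain the optimal Euclidean regret $O(GD\sqrt T)$ with $\tilde O(n)$ rank queries per round (Theorem 2).
- In both settings, we obtain $\tilde O(\sqrt\tau)$ adaptive regret and improved dynamic regret (Theorem 3). The first method also extends to intersections of polymatroids (Theorem 4).

## 2 Related work

### 2.1 Projection-free online learning

Follow the Perturbed Leader needs one linear optimization per round when the losses are linear and do not depend on the current action (Kalai and Vempala, 2005). For convex losses it must play its *mean*, which is expensive to estimate. Hazan and Minasyan (2020) obtain a dimension-dependent $T^{2/3}$ rate for smooth losses in this way.

For Lipschitz losses, Hazan and Kale (2012) obtain $T^{3/4}$. Garber and Kretzu (2022) and Wang et al. (2023) extend this rate to changing environments. With $B$ calls per round, the dimension-free minimax rate is $\max\{\sqrt T,T^{3/4}B^{-1/4}\}$ (Aggarwal, 2026; Weibel et al., 2026). Aggarwal's hard domain is a product of a cube and a simplex, so simple geometry alone does not help a black-box method.

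Garber and Hazan (2016) obtain $\sqrt T$ regret on polytopes, multiplied by factors that depend on the dimension and geometry. Membership oracles also give $\sqrt T$ static and $\tilde O(\sqrt\tau)$ adaptive regret (Mhammedi, 2022; Lu et al., 2023). On a polymatroid, however, each membership call is a submodular minimization.

### 2.2 Learning over submodular polytopes

Mirror descent attains optimal regret on these domains through Bregman projections (Koolen et al., 2010; Suehiro et al., 2012). Gupta et al. (2016) and Moondra et al. (2021) study how to compute and reuse those projections.

General submodular minimization takes $\tilde O(n^2)$ evaluations by cutting planes (Lee et al., 2015), or $\tilde O(n/\epsilon^2)$ for normalized additive error $\epsilon$ (Axelrod et al., 2020). At the accuracy $\epsilon=T^{-1/2}$ relevant here, the latter bound is $\tilde O(nT)$. Special families can be easier. For graphs, the closely related principal partition is now computable in almost-linear time (Chandrasekaran and Sagar, 2026).

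**Table 1.** Dependence on the horizon, and set-function queries per round. Logarithmic factors are omitted.

| Method | Static regret | Adaptive regret | Queries |
|---|---|---|---|
| Hazan and Kale (2012) | $T^{3/4}$ | | $n$ |
| Wang et al. (2023) | $T^{3/4}$ | $\tau^{3/4}$ | $n$ |
| Aggarwal (2026), Weibel et al. (2026) | $\sqrt T$ | | $nT$ |
| Projection or membership methods | $\sqrt T$ | $\sqrt\tau$ | submodular minimization |
| **This work** | $\sqrt T$ | $\sqrt\tau$ | $n$ |

**Summary.** To our knowledge, no earlier method has optimal regret at near-linear query cost for all $n$ and $T$, even on matroid polytopes.

Several of our tools are borrowed. The first method uses the smoothing view of perturbed leaders (Abernethy et al., 2014), multilevel Monte Carlo (Giles, 2008), and empirical Bernstein bounds (Maurer and Pontil, 2009). Axelrod et al. (2020) sample gradient differences on a dyadic schedule for offline submodular minimization. The second method draws on block-coordinate Frank–Wolfe (Lacoste-Julien et al., 2013), isolation by random weights (Mulmuley et al., 1987), and kinetic data structures (Basch et al., 1999).

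## 3 Main results

### 3.1 Assumptions

Assumption 1 is used throughout, together with either Assumption 2 or Assumption 3.

**Assumption 1.** Each $f_t$ is convex, and the learner receives a subgradient $g_t$ at $x_t$. The adversary may use $x_t$ and all random numbers drawn so far.

**Assumption 2.** The domain is the polymatroid

$$\mathcal K=P(F)=\Big\{x\in\mathbb R^n_{\ge0}:\ \textstyle\sum_{i\in S}x_i\le F(S)\text{ for all }S\subseteq[n]\Big\},$$

where $F$ is monotone and submodular, $F(\emptyset)=0$, and $r=F([n])>0$. Moreover, $\|g_t\|_\infty\le G$.

**Assumption 3.** The domain is the base polytope of a matroid on $[n]$, with Euclidean diameter at most $D\in[1,\sqrt n]$. Moreover, $\|g_t\|_2\le G$.

Our proofs bound the linearized regret $\max_u\sum_t\langle g_t,x_t-u\rangle$ for arbitrary adaptively chosen bounded vectors $g_t$. We work with exact real arithmetic and take $T\ge2$. Given $\delta\in(0,1/2)$, put

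$$d=n+1,\qquad \Lambda=\lceil c_0\ln(dT/\delta)\rceil,$$

where $c_0$ is a sufficiently large absolute constant.

### 3.2 Optimal regret over polymatroids

Rescale so that $r=G=1$. If $T<\ln d$, playing $0$ already meets the bound below, so assume $T\ge\ln d$. By padding with zero gradients, assume also that $T=2^H$.

Add an element $0$, with $F(S)=1$ whenever $0\in S$, and set $g_{t,0}=0$. The extended function is monotone and submodular. Its base polytope $\mathcal B$ lies in the probability simplex, and deleting coordinate $0$ maps $\mathcal B$ onto $\mathcal K$. Write $F(i\mid S)=F(S\cup\{i\})-F(S)$.

**The potential.** Let $E_0,\dots,E_n$ be independent standard exponential variables. Define

$$\Phi(\theta)=\mathbb E\max_{v\in\mathcal B}\sum_j(\theta_j-\ln E_j)v_j,\qquad y(\theta)=\nabla\Phi(\theta)\in\mathcal B .$$

Say that element $j$ *arrives* at time $A_j=E_je^{-\theta_j}$, and let $R_s=\{j:A_j\le s\}$. The greedy algorithm scans the elements in order of arrival, so

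$$y_i(\theta)=\mathbb E\,F(i\mid\{j:A_j<A_i\}).$$

**The estimator.** A greedy vertex jumps when $\theta$ changes, so we use an estimator that varies continuously. Put $L=\ln(d+1)$, and independently draw $a\in[0,1]$ with density $1/(L(a+1/d))$. A *sample* is the tuple $(E_0,\dots,E_n,a)$. Set

$$\sigma_i=\min\{s\ge0:F(i\mid R_s)\le a\},\qquad \hat y_i(\theta)=L\,(a+1/d)\,e^{\theta_i}\sigma_i. \tag{1}$$

When $\sigma_i>0$, let $\pi_i$ be the element that arrives at time $\sigma_i$. The whole vector $\hat y$ costs $O(n\log d)$ evaluations (Appendix A.1).

The routine $\mathrm{Diff}(\theta,\theta',k)$ returns a lower confidence bound on $y(\theta')-y(\theta)$. It draws $M=k\Lambda^6$ fresh samples and uses each at both points to compute

$$W_i=\hat y_i(\theta')-\hat y_i(\theta),\qquad S_i=\hat y_i(\theta')+\hat y_i(\theta)+2/d .$$

With bars denoting sample averages, its output for $i\in[n]$ is

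$$\overline{W_i}-\rho_i,\qquad\text{where }\ \rho_i=2\sqrt{\Lambda\,\overline{W_i^2}/M}+\frac{\eta}{\Lambda}\,\overline{S_i},\qquad \eta=\sqrt{\frac{\ln d}{T}}. \tag{2}$$

**The schedule.** The estimate (2) can be poor after a long run of correlated gradients. On such a run, however, a larger step size earns more. We exploit this by using the step size $\eta_p=\eta(1+1/H)^p$ on dyadic intervals of depth $p$. Note that $\eta\le\eta_p\le3\eta$ for $0\le p\le H$.

> **Algorithm 1: Dyadic Perturbed Leader**
>
> Call $\mathrm{Run}\big([T],\,0,\,\mathbf 0,\,\mathrm{Diff}(\ln(dT)\,e_0,\mathbf 0,T)\big)$, where $\mathrm{Run}(I,p,\theta,z)$ does the following.
>
> 1. If $I=\{t\}$, submit $x_t=\max\{z,0\}$ (coordinatewise), observe $g_t$, and return.
> 2. Split $I$ into consecutive halves $I',I''$, and call $\mathrm{Run}(I',p+1,\theta,z)$.
> 3. Set $\theta'=\theta-\eta_p\sum_{t\in I'}g_t$.
> 4. Call $\mathrm{Run}\big(I'',p+1,\theta',z+\mathrm{Diff}(\theta,\theta',|I'|)\big)$.

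**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every action of Algorithm 1 lies in $\mathcal K$ and*

$$\mathrm{Regret}_T=O\big(Gr\sqrt{T\ln(n+1)}\big).$$

*The algorithm makes $O(nT\Lambda^8)$ evaluations of $F$ and stores $O(n\log T)$ numbers. If $F$ is a matroid rank function, the same number of independence queries suffices.*

**Remark:** The losses $\pm G\sum_ix_i$ with random signs force regret $\Omega(Gr\sqrt T)$ on every polymatroid. The logarithm is necessary on the simplex, which is the experts problem. Thus the bound is minimax optimal over the class, and within $O(\sqrt{\log(n+1)})$ of optimal on each member.

**Remark:** In this geometry, a method that only mixes answers of a linear oracle can suffer linear regret. On the simplex, the loss $\|x-\mathbf 1/n\|_1$ is at least $1/2$ until $n/2$ vertices have been collected.

### 3.3 Optimal Euclidean regret over matroid base polytopes

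Algorithm 1 stays feasible by rounding down, which is impossible on a base polytope. Our second method instead plays the average of $m$ explicit bases, each with its own fixed perturbation. Set

$$N=n\Lambda,\qquad m=\min\{T,\lceil\sqrt{NT}/D\rceil\},\qquad Q=m^2D^2/T .$$

> **Algorithm 2: Lazy Best Response**
>
> Fix a base $B^0$, and set $B_1=\dots=B_m=B^0$ and $\theta=\mathbf 0$. Draw $Z_1,\dots,Z_m$ independently and uniformly from $[0,m]^n$. At all times, let $c=\sum_k\mathbf 1_{B_k}$ and $w=\theta-c+m\mathbf 1_{B^0}$.
>
> For $t=1,\dots,T$:
>
> 1. Repeat $m\Lambda$ times: draw $k\in[m]$ uniformly and *visit* copy $k$. That is, replace $B_k$ by a maximum-weight base for $w+Z_k+2\cdot\mathbf 1_{B_k}$.
> 2. Submit $x_t=c/m$, observe $g_t$, and set $\theta\leftarrow\theta-(\sqrt Q/G)g_t$.

The perturbations leave only $\tilde O(n)$ near-ties in all copies together, whatever the value of $w$. A visit can therefore skip most elements. Appendix A.2 implements the visits with dynamic maximum-weight-base structures, in which an *update* changes the weight of one element.

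**Theorem 2.** *Under Assumptions 1 and 3, Algorithm 2 is always feasible. With probability at least $1-\delta$,*

$$\mathrm{Regret}_T\le9GD\sqrt T,$$

*and the algorithm performs $O(nT\Lambda^5)$ updates and other operations in total.*

**Remark:** An update takes $O(\log n)$ rank queries in any matroid (de Vos and Grilnberger, 2025). For spanning trees it takes $O(\log^4n)$ amortized time (Holm et al., 2001). The regret matches the standard $\Omega(GD\sqrt T)$ lower bound when $D$ is the diameter.

### 3.4 Adaptive and dynamic regret

Like Wang et al. (2023), we run one expert on each geometric covering interval and combine the experts by AdaNormalHedge (Luo and Schapire, 2015). Our experts are instances of Algorithm 1 or 2. Under Assumption 2, put $D=2r$ and measure $P_T$ in $\ell_1$. Under Assumption 3, measure $P_T$ in $\ell_2$.

**Theorem 3.** *In either setting, with probability at least $1-\delta$, the combined method is feasible, makes $\tilde O(nT)$ queries, and satisfies*

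$$\text{SA-Regret}_T(\tau)=O\big(GD\sqrt{\tau\ln(dT)}\big),$$

$$\text{D-Regret}_T=O\Big(GD\sqrt{T\ln(dT)}+G(DT)^{2/3}\big(P_T\ln(dT)\big)^{1/3}\Big)$$

*for all $\tau$ and all comparator sequences simultaneously.*

**Remark:** The adaptive bound is optimal up to the logarithm. Since $P_T\le DT$, under Assumption 3 the dynamic bound improves the polynomial rate of Wang et al. (2023) throughout the sublinear range. It does not reach the rate $\sqrt{T(1+P_T)}$ available with projections (Zhang et al., 2018).

### 3.5 Intersections of polymatroids

Because Theorem 1 allows nonsmooth losses, several learners can be tied together by an exact penalty. This covers bipartite matchings, branchings, and the common independent sets of any two matroids.

**Theorem 4.** *Let $\mathcal K=\bigcap_{j=1}^qP(F_j)$, with $F_j([n])\le r$ and $\|g_t\|_\infty\le G$. Under Assumption 1, there is a method that makes $\tilde O(qnT)$ evaluations and, with probability at least $1-\delta$, is feasible and has regret $O(qGr\sqrt{T\ln(n+1)})$.*

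**Remark:** This method never optimizes a linear function over the intersection.

## 4 Conclusion and future work

On polymatroids and matroid base polytopes, optimal static regret and near-optimal adaptive regret need only a near-linear number of queries per round. The results are theoretical: the costs are amortized and the logarithmic factors are large.

Two questions remain open. The first is whether the optimal dependence on the path-length can be attained at this cost. The second is whether Theorem 2 extends to the base polytopes of all submodular functions.

## Appendix A. Implementation

### A.1 Computing a sample

Sort the arrival times. By submodularity, $F(i\mid\cdot)$ is nonincreasing along the prefixes of this order, and it is zero once $i$ has arrived. Binary search therefore finds each $\sigma_i$ with $O(\log d)$ evaluations.

For a matroid, first run the greedy algorithm in this order. Its output contains a basis of every prefix that precedes element $0$. Each step of a binary search then asks whether such a basis spans $i$, which takes at most one independence query.

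### A.2 Implementing a visit

Let $\ell^*=\lceil\log_2m\rceil+1$. For each element $i$ and each $1\le\ell\le\ell^*$, keep an anchor $a_{i\ell}$, initially equal to $w_i$. Whenever $|w_i-a_{i\ell}|>2^\ell$, reset the anchor to $w_i$. Call this event an $(i,\ell)$-*alarm*.

Each pair $(k,i)$ has a *level* in $\{0,\dots,\ell^*\}$ and is either *clean* or *dirty*. All pairs start dirty. An $(i,\ell)$-alarm makes every clean pair $(k,i)$ of level $\ell$ dirty.

Let $u=w+Z_k+2\cdot\mathbf 1_{B_k}$ be the true weights of copy $k$. When $(k,i)$ is assigned level $\ell$, we store the proxy weight

$$p_i=\begin{cases}u_i,&\ell=0,\\ a_{i\ell}+Z_{k,i}+2-2^\ell,&\ell\ge1,\ i\in B_k,\\ a_{i\ell}+Z_{k,i}+2^\ell,&\ell\ge1,\ i\notin B_k.\end{cases}$$

For each copy, a dynamic structure maintains a maximum-weight base $\tilde B_k$ for the stored proxies. A visit has three steps.

1. Assign level $\ell^*$ to every dirty pair of copy $k$, and make it clean.
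2. While $B_k\triangle\tilde B_k$ contains an element of positive level, choose one of largest level and lower its level by one.
3. Set $B_k=\tilde B_k$, make the level-$0$ pairs of this copy dirty, and update $c$, $w$ and the anchors.

Only level-$0$ pairs change membership in $B_k$. Hence, throughout step 2, we have $p_i\le u_i$ on $B_k$ and $p_i\ge u_i$ off $B_k$. Also $|p_i-u_i|\le2^{\ell+1}$ at level $\ell$.

Replacing $p_i$ by $u_i$ outside $B_k\triangle\tilde B_k$ only raises weights inside $\tilde B_k$ and lowers weights outside it. Therefore

$$\tilde B_k\text{ is optimal for the weights equal to }p\text{ on }B_k\triangle\tilde B_k\text{ and to }u\text{ elsewhere.} \tag{3}$$

When step 2 ends, these weights equal $u$, so the visit is exact.

We keep linked lists of the dirty pairs of each copy, of the clean pairs for each $(i,\ell)$, and of $B_k\triangle\tilde B_k$ by level. Bookkeeping then costs $O(\ell^*)$ per change of a coordinate of $w$. It costs $O(1)$ per change of a pair, using a bit mask of the nonempty levels.

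## Appendix B. Theoretical analysis

### B.1 Proof of Theorem 1

Say that a random variable $X\ge0$ has *scale* $b$ if $\mathbb Ee^{X/b}\le2$. In that case $\Pr(X>b\lambda)\le2e^{-\lambda}$ and $\mathbb EX^2\le2b^2$. By Jensen's inequality, scales add under sums and nonnegatively weighted integrals, with no independence needed.

**Lemma 1.** *The estimator (1) has the following properties.*

*(a) $\mathbb E\hat y_i(\theta)=y_i(\theta)$, and $\hat y_i(\theta)$ has scale $2L(y_i(\theta)+1/d)$.*

*(b) For a fixed sample, either $\hat y_i\equiv0$, or $\ln\hat y_i$ is piecewise linear and $2$-Lipschitz in $\ell_\infty$. Where the arrival times are distinct, the derivative of $\hat y_i$ in direction $\Delta$ is $\hat y_i(\Delta_i-\Delta_{\pi_i})$.*

*(c) $\Phi$ is twice differentiable, and*

$$\Delta^\top\nabla^2\Phi(\theta)\Delta=\tfrac12\sum_{i=0}^n\mathbb E\big[\hat y_i(\Delta_i-\Delta_{\pi_i})^2\big]\le2\|\Delta\|_\infty^2 .$$

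Define the Bregman divergence

$$\mathcal D(\theta,\theta')=\Phi(\theta)-\Phi(\theta')-\langle y(\theta'),\theta-\theta'\rangle .$$

For an internal node $I$ of the recursion, let $\mathcal D_I=\mathcal D(\theta,\theta')$ with $\theta,\theta'$ as in step 3, and let $k_I=|I|/2$. Let $y_t$ be the value of $y(\theta)$ at leaf $t$. The next two lemmas contain the same divergences with opposite signs.

**Lemma 2.** *For every gradient sequence and every $u\in\mathcal B$,*

$$\sum_t\langle g_t,y_t-u\rangle\le\frac{\ln d}\eta+3\eta T-\frac1{3\eta\Lambda}\sum_I\mathcal D_I .$$

**Lemma 3.** *Fix $k\le T$ and $\theta,\theta'$ with $\|\theta'-\theta\|_\infty\le3\eta k$. On the coordinates in $[n]$, let $\varepsilon=y(\theta')-y(\theta)-\mathrm{Diff}(\theta,\theta',k)$. With probability at least $1-\delta/T$,*

$$\varepsilon\ge0\qquad\text{and}\qquad\|\varepsilon\|_1\le\frac C\Lambda\Big(\sqrt{\mathcal D(\theta,\theta')/k}+\eta\Big),$$

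*where $C$ is an absolute constant.*

There are $T$ calls to Diff, and each satisfies the hypothesis of Lemma 3. For the initial call this is the inequality $\ln(dT)\le3\sqrt{T\ln d}$, which holds because $T\ge\ln d$. Each call draws its samples after its arguments are fixed. So, with probability at least $1-\delta$, the conclusion holds for all calls. We work on this event.

*Feasibility.* Let $y^-=y(\ln(dT)e_0)$. For $i\in[n]$ we have $0\le y_i^-\le\Pr(A_i<A_0)\le1/(dT)$. Let $\varepsilon_{\rm init}$ and $\varepsilon_I$ be the errors of the calls. By telescoping, the vector $z_t$ at leaf $t$ satisfies, on $[n]$,

$$y_t-z_t=y^-+\varepsilon_{\rm init}+\sum_{I:\ t\in I''}\varepsilon_I\ \ge0 .$$

Thus $0\le x_t\le y_t$ on $[n]$, and so $x_t\in\mathcal K$.

*Regret.* The same identity gives

$$\sum_t\langle g_t,x_t-y_t\rangle\le1+T\|\varepsilon_{\rm init}\|_1+\sum_Ik_I\|\varepsilon_I\|_1 .$$

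The initial call changes only $\theta_0$, and $0\le y_0\le1$. Its divergence is therefore at most $\ln(dT)\le\Lambda$, and $T\|\varepsilon_{\rm init}\|_1=O(\sqrt T+\eta T)$. For the other calls, the AM–GM inequality gives

$$k_I\|\varepsilon_I\|_1\le\frac C\Lambda\big(\sqrt{k_I\mathcal D_I}+\eta k_I\big)\le\frac{\mathcal D_I}{3\eta\Lambda}+O\Big(\frac{\eta k_I}\Lambda\Big).$$

Moreover, $\sum_Ik_I=TH/2\le T\Lambda$. On adding Lemma 2 the divergences cancel, and the regret is at most

$$\frac{\ln d}\eta+O(\eta T+\sqrt T)=O(\sqrt{T\ln d}).$$

Undoing the normalization multiplies this by $Gr$.

*Cost.* The algorithm draws $O(TH\Lambda^6)$ samples, each costing $O(n\log d)$ queries. It stores $O(1)$ vectors at each depth of the recursion. ∎

### B.2 Proof of Lemma 1

(a) Put $h(S)=e^{\theta_i}F(i\mid S)$ and $Y=\int_0^\infty h(R_s)\,ds$. The integrand vanishes once $i$ arrives, and $A_i$ is exponential with rate $e^{\theta_i}$. Hence

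$$\mathbb EY=\int_0^\infty e^{\theta_i}\Pr(A_i>s)\;\mathbb EF(i\mid R_s\setminus\{i\})\,ds=y_i .$$

By the layer-cake formula, $Y=\int_0^1e^{\theta_i}\sigma_i(a)\,da$. This is the expectation of $\hat y_i$ over $a$, so $\hat y_i$ is unbiased.

For the tail we use the argument of Khas'minskii (1959). Given the arrivals up to time $s$, the process $(R_{s+s'})_{s'\ge0}$ has the law of $(R_s\cup R'_{s'})_{s'\ge0}$, where $R'$ is an independent copy of $R$. Since $h$ is nonincreasing, the conditional mean of $\int_s^\infty h(R_{s'})\,ds'$ is at most $y_i$. Integrating out the last variable repeatedly gives

$$\mathbb EY^p=p!\int_{s_1<\dots<s_p}\mathbb E\prod_{j=1}^ph(R_{s_j})\,ds\le p!\,y_i^p .$$

Summing the exponential series shows that $Y$ has scale $2y_i$, or vanishes if $y_i=0$.

Since $\sigma_i(a)$ is nonincreasing in $a$, we have $ae^{\theta_i}\sigma_i\le Y$. Since $\sigma_i\le A_i$, we have $e^{\theta_i}\sigma_i\le E_i$. Thus $\hat y_i\le L(Y+E_i/d)$, and $E_i$ has scale $2$.

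(b) If $a\ge F(\{i\})$, then $\hat y_i\equiv0$. Otherwise

$$\ln\sigma_i=\min_{S:\,F(i\mid S)\le a}\ \max_{j\in S}\,(\ln E_j-\theta_j),$$

from which the claims follow.

(c) Fix $\theta$. Almost surely the arrival times are distinct, so $\hat y_i$ is differentiable at $\theta$. By (a) and (b), it has an integrable local Lipschitz constant. Dominated convergence shows that $y$ is differentiable, with

$$(\nabla^2\Phi\,\Delta)_i=\sum_j\omega_{ij}(\Delta_i-\Delta_j),\qquad\omega_{ij}=\mathbb E[\hat y_i\mathbf 1\{\pi_i=j\}].$$

A twice differentiable function has a symmetric Hessian, so $\omega_{ij}=\omega_{ji}$. Therefore $\Delta^\top\nabla^2\Phi\,\Delta=\frac12\sum_{i,j}\omega_{ij}(\Delta_i-\Delta_j)^2$. The upper bound follows from $\sum_{i,j}\omega_{ij}=\sum_iy_i=1$. ∎

### B.3 Proof of Lemma 2

For a node $I$ of depth $p$ with argument $\theta_I$, put $\gamma_I=-\sum_{t\in I}g_t$ and

$$U_I=\frac{\Phi(\theta_I+\eta_p\gamma_I)-\Phi(\theta_I)}{\eta_p}.$$

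Let $\alpha=1+1/H$. For each child $J$ of $I$, let $\varphi_J(s)=\Phi(\theta_J+s\eta_p\gamma_J)$. Since $\theta_{I'}=\theta_I$ and $\theta_{I''}=\theta_I+\eta_p\gamma_{I'}$,

$$\eta_pU_I=\sum_{J\in\{I',I''\}}\big(\varphi_J(1)-\varphi_J(0)\big),\qquad \eta_pU_J=\frac{\varphi_J(\alpha)-\varphi_J(0)}\alpha .$$

Convexity gives $\varphi_J(\alpha)\ge\varphi_J(1)+(\alpha-1)\varphi_J'(1)$. Hence

$$\eta_pU_J-\big(\varphi_J(1)-\varphi_J(0)\big)\ge\frac{\varphi_J'(1)-\varphi_J(1)+\varphi_J(0)}{H+1}.$$

The numerator is nonnegative, and it equals $\mathcal D_I$ when $J=I'$. So $U_{I'}+U_{I''}\ge U_I+\mathcal D_I/(3\eta\Lambda)$. Summing over the tree,

$$\sum_tU_{\{t\}}\ge U_{[T]}+\frac1{3\eta\Lambda}\sum_I\mathcal D_I .$$

At a leaf, Lemma 1(c) gives $U_{\{t\}}\le-\langle g_t,y_t\rangle+3\eta$.

At the root, we use the fact that $\mathcal B$ lies in the simplex. This gives $\Phi(\theta)\ge\langle\theta,u\rangle+\mathbb E[-\ln E_0]$ and

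$$\Phi(0)\le\mathbb E[-\ln\min_jE_j]=\ln d+\mathbb E[-\ln E_0].$$

Thus $U_{[T]}\ge-\sum_t\langle g_t,u\rangle-(\ln d)/\eta$. Combining the three bounds proves the lemma. ∎

### B.4 Proof of Lemma 3

Put $\Delta=\theta'-\theta$, $\kappa=\|\Delta\|_\infty\le3\eta k$, and $\varphi(s)=\Phi(\theta+s\Delta)$. Then $\mathcal D:=\mathcal D(\theta,\theta')=\int_0^1s\varphi''(s)\,ds$.

*Relating the estimator to the divergence.* Evaluating $\hat y_i$ and $\pi_i$ at $\theta+s\Delta$, define

$$X_i=\int_0^1\frac{\hat y_i}{s+T^{-2}}\,ds,\qquad V_i=\int_0^1(s+T^{-2})\,\hat y_i\,(\Delta_i-\Delta_{\pi_i})^2\,ds .$$

Almost surely, arrival times tie at only finitely many $s$. Lemma 1(b) then gives $W_i=\int_0^1\hat y_i(\Delta_i-\Delta_{\pi_i})\,ds$. By Cauchy–Schwarz and Lemma 1(c),

$$W_i^2\le X_iV_i,\qquad\sum_i\mathbb EV_i\le2\mathcal D+4\kappa^2/T^2\le2\mathcal D+36\eta^2. \tag{4}$$

For $x,x'>0$ we have $|x-x'|\le\frac12|\ln(x/x')|\,(x+x')$. So Lemma 1(b) also gives $|W_i|\le\kappa S_i$.

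*Truncation.* Let $\nu_i=\mathbb ES_i$, so that $\sum_i\nu_i\le4$. By Lemma 1(a), $S_i$ has scale $\Lambda\nu_i$. Likewise, the $X_i$ have scales $b_i$ with

$$\sum_ib_i\le4L\ln(1+T^2)\le\Lambda^2 .$$

The event $\mathcal E_i=\{S_i\le\Lambda^2\nu_i,\ X_i\le\Lambda b_i\}$ fails with probability at most $4e^{-\Lambda}$. Define $W_i^\circ=W_i\mathbf 1_{\mathcal E_i}$, $S_i^\circ=S_i\mathbf 1_{\mathcal E_i}$, $v_i=\mathbb E(W_i^\circ)^2$ and $\beta_i=\kappa\Lambda^2\nu_i$. Then

$$|W_i^\circ|\le\beta_i,\qquad \frac{\beta_i\Lambda}M\le\frac{3\eta\nu_i}{\Lambda^3},\qquad v_i\le\Lambda b_i\,\mathbb EV_i. \tag{5}$$

By Cauchy–Schwarz and the choice of $c_0$,

$$\mathbb E[S_i-S_i^\circ]\le3\Lambda\nu_ie^{-\Lambda/2}\le\frac{\nu_i}{3T\Lambda^3}.$$

It follows that $|\mathbb EW_i-\mathbb EW_i^\circ|\le\eta\nu_i/\Lambda^3$.

*Concentration.* We use Bernstein's inequality in the following form. For $M$ independent copies of a variable with $|X|\le\beta$, with probability at least $1-2e^{-\Lambda}$,

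$$|\overline X-\mathbb EX|\le\sqrt{2\Lambda\,\mathbb EX^2/M}+2\beta\Lambda/M .$$

Apply it to $S_i^\circ$, $(W_i^\circ)^2$ and $W_i^\circ$ for every $i$. Also require every sample to satisfy every $\mathcal E_i$, so that truncation changes no sample average. The total failure probability is at most $n(6+4M)e^{-\Lambda}\le\delta/T$. On the remaining event,

$$\frac{\nu_i}2\le\overline{S_i}\le2\nu_i,\qquad\Big|\overline{W_i^2}-v_i\Big|\le\frac{v_i}2+\frac{3\beta_i^2\Lambda}M. \tag{6}$$

Substituting the resulting upper bound on $v_i$ into the inequality for $W_i^\circ$ gives

$$|\overline{W_i}-\mathbb EW_i|\le2\sqrt{\Lambda\overline{W_i^2}/M}+\frac{6\beta_i\Lambda}M+\frac{\eta\nu_i}{\Lambda^3}\le2\sqrt{\Lambda\overline{W_i^2}/M}+\frac{19\eta\nu_i}{\Lambda^3}\le\rho_i .$$

Since $\mathbb EW_i=y_i(\theta')-y_i(\theta)$, we conclude that $0\le\varepsilon_i\le2\rho_i$. Finally, (4)–(6) and Cauchy–Schwarz give

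$$\sum_i\rho_i=O\Big(\sqrt{\tfrac\Lambda M}\sum_i\sqrt{\Lambda b_i\mathbb EV_i}+\frac\eta\Lambda\Big)=O\Big(\sqrt{\frac{\Lambda^4(\mathcal D+\eta^2)}{k\Lambda^6}}+\frac\eta\Lambda\Big).$$

This is the claimed bound. ∎

### B.5 Proof of Theorem 2

The parameters satisfy $Q\le4N$, and either $Q\ge N$ or $Q=mD^2$. Also $\|w\|_\infty\le2nT^2$ at all times. Any two bases satisfy $|B\setminus B'|\le D^2/2$, so

$$|\langle Z_k,v-v'\rangle|\le mD^2/2\qquad\text{for }v,v'\in\mathcal K. \tag{7}$$

For $v=(v_1,\dots,v_m)\in\mathcal K^m$ with sum $c$, define

$$J_\theta(v)=\langle\theta,c\rangle-\tfrac12\|c-m\mathbf 1_{B^0}\|_2^2+\sum_k\langle Z_k,v_k\rangle,\qquad\Psi(\theta)=\max_vJ_\theta(v).$$

Let $v^*$ be a maximizer, let $c^*$ be its sum, and put $w^*=\theta-c^*+m\mathbf 1_{B^0}$. The function $\Psi$ is the conjugate of a $1$-strongly convex function of $c$, so it is $1$-smooth with gradient $c^*$. By first-order optimality, $v_k^*$ maximizes $\langle w^*+Z_k,\cdot\rangle$ over $\mathcal K$.

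Expanding the quadratic, the *gap* of the current state is

$$\Gamma:=\Psi(\theta)-J_\theta(\mathbf 1_{B_1},\dots,\mathbf 1_{B_m})=\tfrac12\|c-c^*\|_2^2+\sum_k\langle w^*+Z_k,v_k^*-\mathbf 1_{B_k}\rangle. \tag{8}$$

Every term on the right is nonnegative.

For a weight vector $u$, define the *margin* of element $i$ by

$$\mu_i(u)=\max_{B\ni i}u(B)-\max_{B\not\ni i}u(B).$$

By the greedy rule, $\mu_i(u)=u_i-\zeta_i(u)$, where $\zeta_i(u)=\max_{C\ni i}\min_{j\in C\setminus\{i\}}u_j$ and $C$ ranges over circuits. The threshold $\zeta_i$ is nondecreasing and satisfies $\zeta_i(u+\lambda\mathbf 1)=\zeta_i(u)+\lambda$. Hence $\mu_i$ is $2$-Lipschitz in $\ell_\infty$. Loops and coloops have infinite margins and are never counted below.

**Lemma 4.** *With probability at least $1-\delta/2$, for all $w$ with $\|w\|_\infty\le2nT^2$ and all $\rho\in\mathbb R^n_{\ge0}$,*

$$\#\{(k,i):|\mu_i(w+Z_k)|\le\rho_i\}\le3\|\rho\|_1+N .$$

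From now on, fix perturbations with this property.

**Lemma 5.** *A visit that replaces $B_k$ by $B_k'$ decreases $\Gamma$ by at least $|B_k'\setminus B_k|$. If $\Gamma>24Q$, the expected decrease is at least $\Gamma/(4m)$.*

Suppose a round starts with $\Gamma\le32TQ$. By (7), this holds in round one. By Lemma 5, each visit multiplies $\mathbb E[\Gamma\mathbf 1\{\Gamma>24Q\}]$ by at most $1-1/(4m)$. After $m\Lambda$ visits we therefore have $\Gamma\le24Q$, except with probability $2Te^{-\Lambda/4}$.

In that case (8) gives $\|c_t-c_t^*\|_2\le\sqrt{48Q}$. With $\Delta_t=-(\sqrt Q/G)g_t$, smoothness yields

$$\Psi(\theta_{t+1})-\Psi(\theta_t)\le\langle\Delta_t,c_t^*\rangle+Q/2\le\langle\Delta_t,c_t\rangle+8Q. \tag{9}$$

Changing $\theta$ thus raises $\Gamma$ by at most $8Q$, and the next round starts with $\Gamma\le32Q$.

By induction and a union bound, (9) holds in every round except with probability $\delta/4$. By a Chernoff bound, except with a further probability $\delta/4$, every copy is visited between $1$ and $6\Lambda$ times in every round. We work on these events.

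*Regret.* For $u\in\mathcal K$, take $v=(u,\dots,u)$ and use (7) to get $\Psi(\theta)-\Psi(0)\ge m\langle\theta,u\rangle-m^2D^2$. Summing (9) then gives

$$\frac{m\sqrt Q}G\sum_t\langle g_t,x_t-u\rangle\le m^2D^2+8TQ=9m^2D^2 .$$

Since $\sqrt Q=mD/\sqrt T$, the regret is at most $9GD\sqrt T$.

*Cost.* By Lemma 5, the total number of exchanges is at most the initial gap plus all later increases, which is $O(TQ)$. Also $\|\Delta_t\|_1\le\sqrt{nQ}$. Hence the total $\ell_1$ movement $V$ of $w$ is $O(TN)$. The next lemma completes the proof.

**Lemma 6.** *On the events above, the implementation in Appendix A.2 performs $O((V+TN)\Lambda^4)$ updates and other operations.* ∎

### B.6 Proof of Lemma 4

First fix $w$, $\rho$ and one copy. Almost surely the optimal base $B$ for $w+Z_k$ is unique. Split the elements with $|\mu_i|\le\rho_i$ into those outside $B$, forming $S_{\rm out}$, and those inside $B$, forming $S_{\rm in}$.

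Fix a set $S$. If $S\subseteq S_{\rm out}$, then $B$ is the best base avoiding $S$, which is determined by the weights outside $S$. For $i\in S$, the threshold $\zeta_i$ is the smallest weight of another element in the fundamental circuit of $i$. So $\zeta_i$ is also determined by the weights outside $S$. Given those weights, each $Z_{k,i}$ with $i\in S$ must lie in a fixed interval of length $\rho_i$. Hence

$$\Pr(S\subseteq S_{\rm out})\le\prod_{i\in S}\frac{\rho_i}m,\qquad\mathbb E\,2^{|S_{\rm out}|}=\sum_S\Pr(S\subseteq S_{\rm out})\le e^{\|\rho\|_1/m}.$$

The same bound holds for $S_{\rm in}$. In that case $B$ is the best base containing $S$, and $\zeta_i$ is the largest weight of an element outside $B$ that can replace $i$. Both are again determined by the weights outside $S$.

Multiply over the $m$ independent copies and apply Markov's inequality to each of the two counts. Since $\frac32\ln2>1$, their sum exceeds $3(\|\rho\|_1+\lambda)$ with probability at most $2e^{-\lambda}$. Now take a union bound over integer $w$ in the stated range and $\rho\in\{0,\dots,m+1\}^n$. For this, $\lambda=O(n\ln(dT/\delta))$ suffices.

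For general $w$ and $\rho$, round $w$ to the nearest integer vector, which changes margins by at most $1$. Replace each $\rho_i<m$ by $\lceil\rho_i\rceil+1$. An element with $\rho_i\ge m$ contributes at most $m\le\rho_i$ pairs and is counted separately. The total is at most $3\|\rho\|_1+6n+3\lambda\le3\|\rho\|_1+N$. ∎

### B.7 Proof of Lemma 5

For a base $B$, put

$$\chi_k(B)=\langle w+Z_k,\mathbf 1_B-\mathbf 1_{B_k}\rangle-2|B\setminus B_k| .$$

A visit picks a maximizer $B_k'$ of $\chi_k$. It increases $J_\theta$ by exactly $\chi_k(B_k')+|B_k'\setminus B_k|$. Since $\chi_k(B_k)=0$, the first claim follows.

Each $v_k^*$ is a mixture of bases that are optimal for $u^*=w^*+Z_k$. Among them, let $B_k^*$ maximize the weight $w+Z_k$. By concavity of $J_\theta$,

$$\Gamma\le\sum_k\langle w+Z_k,\mathbf 1_{B_k^*}-\mathbf 1_{B_k}\rangle. \tag{10}$$

By the exchange theorem of Brualdi (1969), there is a bijection $i\mapsto i'$ from $B_k^*\setminus B_k$ to $B_k\setminus B_k^*$ such that each $B_k^*-i+i'$ is a base. Thus $u_i^*-u_{i'}^*\ge\mu_i(u^*)\ge0$. By (8), these differences sum over all copies to at most $\Gamma$.

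At most $\Gamma/4$ of the pairs $(k,i)$ with $i\in B_k^*\setminus B_k$ therefore have margin above $4$. By Lemma 4, applied at $w^*$, at most $12n+N\le3N$ have margin at most $4$. The total number of these pairs is also at most $mD^2/2$. In both parameter regimes,

$$\sum_k|B_k^*\setminus B_k|\le3Q+\Gamma/4 .$$

Together with (10), this gives $\sum_k\chi_k(B_k^*)\ge\Gamma/2-6Q$. The right side is at least $\Gamma/4$ when $\Gamma>24Q$. Averaging over $k$ proves the second claim. ∎

### B.8 Proof of Lemma 6

*Counting undecided pairs.* Let $w^-\le w^+$ lie in the range of Lemma 4. Put $\rho=w^+-w^-$ and let $\lambda\ge0$. Consider the box $Z_k+[w^--\lambda\mathbf 1,\ w^++\lambda\mathbf 1]$. Call $(k,i)$ *undecided* if $\mu_i\ge0$ at some point of this box and $\mu_i\le0$ at some point. We claim that, for every $A\subseteq[n]$,

$$\#\{\text{undecided }(k,i):i\in A\}\le9\|\rho\|_1+12\lambda|A|+3N. \tag{11}$$

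Write $\mu_i^\pm=\mu_i(w^\pm+Z_k)$. By monotonicity of $\zeta_i$, an undecided pair satisfies $\mu_i^-\ge-\rho_i-2\lambda$ and $\mu_i^+\le\rho_i+2\lambda$. So either one of $|\mu_i^\pm|$ is at most $\rho_i+2\lambda$, or $\mu_i^->0>\mu_i^+$. Two applications of Lemma 4 bound the pairs of the first kind by $6\|\rho\|_1+12\lambda|A|+2N$.

For the second kind, let $B^\pm$ be optimal for $w^\pm+Z_k$. Then $i\in B^-\setminus B^+$, and $|B^-\setminus B^+|=|B^+\setminus B^-|$. Every $j\in B^+\setminus B^-$ satisfies $-\rho_j\le\mu_j^-\le0$, again by monotonicity. A third application of Lemma 4 proves (11).

*Lowered pairs are undecided.* Suppose $(k,i)$ is lowered to level $\ell$ in round $t'$, in a visit other than the first visit to copy $k$. Then $i\in B_k\triangle\tilde B_k$.

By (3), $\tilde B_k$ is optimal for weights within $2^{\ell+2}+2$ of $w+Z_k$. The base $B_k$ is optimal for weights within $2$ of the value of $w+Z_k$ at the previous visit, which took place in round $t'-1$ or $t'$. So the pair is undecided, with $\lambda=2^{\ell+3}$, for every $[w^-,w^+]$ that contains $w$ throughout those two rounds.

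*Counting updates.* A *life* of a pair is a maximal period during which it is clean. Each life uses at most $\ell^*+1=O(\Lambda)$ updates. Set aside the first and last life of every pair, which are at most $2nm\le2nT$ lives. Classify the others by the level $\ell$ at which they end.

For $\ell\ge1$, there are at most $V/2^\ell$ alarms of level $\ell$. An alarm ends at most $m\le2^{\ell^*}$ lives, so at most $V$ lives end at level $\ell^*$.

Now consider a life that ends at level $\ell<\ell^*$ in round $t$, and whose last lowering occurred in round $t'$. Give it class $(\ell,j)$, where $j\ge0$ is least with $t-t'<2^j$. There are $O(\Lambda^2)$ classes.

Fix a class and divide time into windows of $2^j$ rounds. A given pair has at most $6\Lambda$ lives of this class ending in one window. For $j=0$, this is because each such life needs its own visit. For $j\ge1$, it is because their endings are at least $2^{j-1}$ rounds apart.

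For each window, let $[w^-,w^+]$ be the smallest box containing $w$ during that window and the preceding one. Every pair with a life of this class ending in the window is undecided for this box, with $\lambda=2^{\ell+3}$. Its element lies in the set $A$ of elements that have a level-$\ell$ alarm in the window. For $\ell=0$, take $A=[n]$ instead.

Summed over the windows, $\|\rho\|_1$ totals at most $2V$, and $2^\ell|A|$ totals at most $V+nT$. By (11), the class contains $O(\Lambda(V+TN))$ lives.

Multiplying by $O(\Lambda^2)$ classes and $O(\Lambda)$ updates per life gives the stated bound on updates. Initialization and the alarm checks fit within the same bound.

It remains to account for visits to copies with no dirty pair. Such a visit changes nothing, since $\tilde B_k=B_k$ at the end of the previous visit. We skip runs of these visits by drawing a geometric waiting time and then choosing uniformly among the copies that have a dirty pair. This preserves the law of the algorithm. Every visit that is executed starts a life, so these visits are already counted. ∎

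### B.9 Proof of Theorem 3

The geometric covering intervals are $[i2^j,(i+1)2^j-1]$ for $i\ge1$ and $j\ge0$. At most $2T$ of them start by round $T$. On each, run the relevant algorithm with failure probability $\delta/(2T)$. On intervals of length one, play a fixed feasible point. Every expert receives the subgradient $g_t$ at the combined action.

The total length of these intervals is $O(T\log T)$, which gives the query bound. With probability at least $1-\delta$, all experts are feasible and satisfy their bounds on linearized regret and cost.

Fix $x^\circ\in\mathcal K$. Give AdaNormalHedge the losses $\frac12+\langle g_t,x-x^\circ\rangle/(2GD)$, which lie in $[0,1]$ on $\mathcal K$, and play its weighted average of the experts' actions. We use two published facts.

- For convex losses in $[0,1]$, the regret of this meta-algorithm against the expert of a covering interval $I\subseteq[T]$ is $O(\sqrt{|I|\log T})$ (Zhang et al., 2020, Lemma 8).
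- Every interval is a disjoint union of covering intervals, with at most two of each length (Daniely et al., 2015).

The linearized regret on a covering interval $I$ is thus $O(GD\sqrt{|I|\ln(dT)})$. Summing a geometric series gives the adaptive bound.

For dynamic regret, cut $[T]$ into blocks of length $\tau\le T$, the last possibly shorter. In each block, replace the comparators by the first comparator of that block. This changes the linearized loss by at most $G\tau P_T$ in total, so

$$\text{D-Regret}_T\le O\big(GDT\sqrt{\ln(dT)/\tau}\big)+G\tau P_T .$$

Take $\tau=\min\{T,\lceil(DT\sqrt{\ln(dT)}/P_T)^{2/3}\rceil\}$, with $\tau=T$ if $P_T=0$. ∎

### B.10 Proof of Theorem 4

Run Algorithm 1 on each $P(F_j)$ with failure probability $\delta/q$, obtaining points $x_t^1,\dots,x_t^q$. Play their coordinatewise minimum $x_t$. It lies in $\mathcal K$ because each polymatroid is closed under decreasing coordinates toward zero.

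Define the convex function

$$h_t(x^1,\dots,x^q)=\langle g_t,x^1\rangle+G\sum_{j\ge2}\|x^1-x^j\|_1 .$$

Since $\|x_t^1-x_t\|_1\le\sum_{j\ge2}\|x_t^1-x_t^j\|_1$, we have $\langle g_t,x_t\rangle\le h_t(x_t^1,\dots,x_t^q)$. Also $h_t(u,\dots,u)=\langle g_t,u\rangle$ for every $u\in\mathcal K$.

Give learner $j$ the $j$-th block of a subgradient of $h_t$ at $(x_t^1,\dots,x_t^q)$. This block has $\ell_\infty$ norm at most $qG$ for $j=1$, and at most $G$ otherwise. By convexity, the regret is at most the sum of the $q$ linearized regrets. By Theorem 1, this sum is $O(qGr\sqrt{T\ln d})$. ∎
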